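# Limits of the Polyhedral Approach to Time-Indexed Scheduling: $(\log n)^{2/3-\varepsilon}$ Hardness of Discrete Machine Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time-indexed formulation of nonpreemptive single-machine scheduling with $n$ jobs, horizon $T$, and an arbitrary set of allowed start periods for each job. We measure a relaxation by the number of machines that may be needed for an instance that it accepts as feasible. For every fixed $k$, adding all integral inequalities with right-hand side at most $k$ that are valid for partial schedules leaves this number of order $\log(nT)/\log\log(nT)$, as it is without cuts. Our main result applies to every efficient relaxation. Unless $\mathcal{NP}$ has quasi-polynomial-time algorithms, there is no $\varepsilon>0$ for which one can distinguish, in quasi-polynomial time, instances that fit on one machine from instances that need more than $(\log nT)^{2/3-\varepsilon}$ machines. This raises the hardness of approximating discrete machine minimization from $\Omega(\log\log n)$, due to Chuzhoy and Naor, to $(\log n)^{2/3-\varepsilon}$.

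*Key words:* scheduling, time-indexed formulation, valid inequalities, machine minimization, hardness of approximation.

## 1 Introduction

The time-indexed formulation models many single-machine problems with one set of constraints. Only the costs and the set of admitted variables change from problem to problem. Sousa and Wolsey [1992] gave several classes of valid inequalities for it. Van den Akker, Van Hoesel, and Savelsbergh [1999] determined all facets with integral coefficients and right-hand side 1 or 2 of the polytope of partial schedules, and found them effective in a branch-and-cut algorithm.

We ask how far this approach can be taken. Since feasibility is $\mathcal{NP}$-hard, any efficiently separable class of cuts must be expected to accept some infeasible instances. One might hope that a good class accepts only instances that are nearly feasible, in the sense that a few machines suffice for them.

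Finding the least number of machines when every job has a list of allowed intervals is known as *discrete machine minimization*. The randomized rounding method of Raghavan and Thompson [1987], applied to the relaxation without cuts, approximates it within $O(\log n/\log\log n)$. Chuzhoy and Naor [2006] proved a lower bound of $\Omega(\log\log n)$, unless $\mathcal{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log\log n)})$. These bounds leave room for cuts that improve exponentially on the plain relaxation.

We first show, without any complexity assumption, that cuts with bounded right-hand side do not change the order of the worst case (Theorem 1). We then prove that the problem cannot be approximated within $(\log n)^{2/3-\varepsilon}$, unless $\mathcal{NP}$ has quasi-polynomial-time algorithms (Theorem 3). The lower bound holds even when one machine suffices, each job has a single processing time, and the algorithm may take time quasi-polynomial in the size of the time-indexed formulation. Both results use arbitrary sets of allowed start periods. They make no claim about problems with only release dates and deadlines.

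## 2 Problem formulation

An instance has a horizon of $T$ periods and $n$ jobs. Job $j$ has a positive integral processing time $p_j$ and a nonempty set $A_j\subseteq\{1,\dots,T-p_j+1\}$ of allowed start periods. For $t\in A_j$, the interval of periods $\{t,\dots,t+p_j-1\}$ is an *option* of job $j$, and the binary variable $x_{jt}$ indicates that it is used. The constraints are

$$\sum_{t\in A_j}x_{jt}=1\qquad(j=1,\dots,n),\tag{1}$$

$$\sum_{j=1}^n\ \sum_{s\in A_j:\ t-p_j<s\le t}x_{js}\le 1\qquad(t=1,\dots,T).\tag{2}$$

The convex hull of the binary solutions is $P_S$. If (1) is relaxed to "at most 1", the binary solutions are the *partial schedules*, and their convex hull is $P_{S^*}$.

An *assignment* selects one option for each job. The number of machines that it needs is the largest number of selected intervals with a common period. We write $m^*$ for the minimum of this number over all assignments. Thus $P_S\neq\emptyset$ if and only if $m^*=1$. If (1) and (2) have a nonnegative solution, randomized rounding gives $m^*=O(\log(nT)/\log\log(nT))$.

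Logarithms have base 2. A running time is *quasi-polynomial* if it is $2^{(\log M)^{O(1)}}$ for inputs of size $M$. For scheduling instances we take $M=nT$.

Our reduction starts from Label Cover. An instance of it consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for every edge $uv$ with $u\in U$ and $v\in V$. A labeling $\lambda:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The graph is *biregular* if the degree is constant on each side. The following standard result combines the PCP theorem with parallel repetition.

**Lemma 1** [Arora et al. 1998; Raz 1998; Feige 1998] *Given a 3-CNF formula with $N\ge2$ clauses and $0<\delta\le\frac12$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular Label Cover instance with $|U|,|V|\le N^{O(\log(1/\delta))}$ and $|\Sigma|\le(1/\delta)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.* □

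We use the second case in the following familiar form.

**Lemma 2** *Suppose that the formula is unsatisfiable. Let $v$ be uniform in $V$, and let $u,u'$ be independent uniform neighbors of $v$. For all $f,f':U\to\Sigma$,*
$$\Pr\big[\pi_{uv}(f(u))=\pi_{u'v}(f'(u'))\big]\le\delta .$$

**Proof.** Label $U$ by $f$. Label each $v\in V$ by $\pi_{u'v}(f'(u'))$ for a random neighbor $u'$. The probability in question is the expected fraction of satisfied edges. □

## 3 Inequalities with bounded right-hand side

This section treats cuts with small right-hand side. It also introduces, in a simple setting, the arrangement of nested intervals on several tracks that we use later.

Fix positive integers $k$ and $h$, and let $K=2k$ and $D=Kh$. The horizon consists of $K$ consecutive *tracks*, each of length $(KD)^D$. Consider words whose letters are pairs $(i,a)$ with $1\le i\le K$ and $1\le a\le D$. For each word $w$ of length at most $D$ and each track $\tau$, we define an interval $C_\tau(w)$.

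For the empty word, $C_\tau(w)$ is the whole track. If $w$ has length less than $D$, we cut $C_\tau(w)$ into $D$ equal *slots*, and each slot into $K$ equal pieces. The $i$th piece of the $a$th slot is $C_\tau(w(i,a))$.

There is one job for each word $w$ of length less than $D$. Its options are the $KD$ slots of $C_1(w),\dots,C_K(w)$. Let $\tilde x$ give the value $1/(KD)$ to every option.

**Property 1** *The point $\tilde x$ satisfies (1), each job has total value $1/K$ in each track, and the left-hand side of (2) equals $1/K$ in every period. Moreover, $m^*\ge h$.*

**Proof.** Each job has $D$ options in each track, and each period lies in exactly one slot for each of the $D$ word lengths. This gives the first statement.

Now fix an assignment. Start with the empty word. If the job of the current word uses slot $a$ in track $i$, append the letter $(i,a)$. After $D$ steps we have met $D$ jobs, and those among them that use the same track occupy nested slots. Some track is used at least $D/K=h$ times. □

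**Property 2** *The point $\tilde x$ satisfies every inequality $\alpha x\le\beta$ with integral coefficients and $\beta\le k$ that is valid for $P_{S^*}$.*

**Proof.** Subsets of partial schedules are partial schedules. Replacing negative coefficients by zero therefore preserves validity, and we may assume $\alpha\ge0$. Let $W$ be the set of options with positive coefficient.

Fix a track, and apply the following step to the options of $W$ in that track until none is left. Pick an option that ends first. Delete all options of its job, and all options that contain its last period. The picked options form a partial schedule, so there are at most $k$ of them. By Property 1, each step deletes total $\tilde x$-value at most $2/K$. Hence the options of $W$ in the track have total value at most $2k/K=1$.

Regard each option in $W$ as an edge between its job and its track. We have shown that the restriction of $\tilde x$ to $W$ is a fractional matching in this bipartite multigraph. It is therefore a convex combination of matchings. Each matching is a partial schedule and satisfies the inequality. □

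Since $n\le T=K(KD)^D$, we have $\log(nT)=O(D\log D)$ and $D\le\log T$. The two properties give the following theorem.

**Theorem 1** *There is a constant $c>0$ with the following property. For every $k$ there are arbitrarily large instances in which (1), (2), and all integral inequalities with right-hand side at most $k$ that are valid for $P_{S^*}$ have a common nonnegative solution, while*
$$m^*\ \ge\ \frac{c\,\log(nT)}{k\,\log\log(nT)} .\qquad □$$

## 4 The construction for arbitrary relaxations

The instances of Section 3 are easy to recognize. We now construct instances that need many machines when a given formula is unsatisfiable, but fit on one machine when it is satisfiable.

Each option will carry a *claim* about a labeling. In the one-machine schedule, only options with true claims are used. A job is offered several places, and we include it only if the claims on the enclosing options guarantee that one of these places is free.

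The nesting has $L$ phases of $L$ steps each, and rests on two ideas.

- Within a phase, a nested chain of intervals competes for each new job with a few *partner* chains. The partners have the same distribution as the chain, so no assignment can avoid it. They are then discarded. The chains that we keep never meet during the phase, and so they cannot make their claims consistent. As a result, the whole phase adds at most one occupied track in the one-machine schedule.
- Every claim also names the set of tracks occupied in earlier phases. This keeps the list of possible occupied sets short, so that $O(\log L)$ partners suffice.

Describing the partners of one step takes roughly $L$ bits. We therefore obtain a load of roughly $L^2$ in an instance of size roughly $2^{L^3}$.

Fix a formula with $N$ clauses and an integer $d\ge1$. From here on, let
$$L=2^d,\qquad K=2L,\qquad q=21d,\qquad \delta=\frac1{8q^3L^4},$$
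and let $(U,V,E,\Sigma,\pi)$ be given by Lemma 1. The *tracks* are $1,\dots,K$, and the *steps* are $1,\dots,L$.

### 4.1 Records and histories

A *block* is a set of steps of the form $\{a2^e+1,\dots,(a+1)2^e\}$, with $0\le e\le d$ and $0\le a<2^{d-e}$. There are $2L-1$ blocks, and each step lies in $d+1$ of them. For a step $s$, the binary expansion of $s-1$ partitions $\{1,\dots,s-1\}$ into at most $d$ blocks. We denote this partition by $\mathcal D(s)$.

**Example 1** For $L=8$, step 7 lies in the blocks $\{7\}$, $\{7,8\}$, $\{5,\dots,8\}$, and $\{1,\dots,8\}$. The partition $\mathcal D(7)$ consists of $\{1,\dots,4\}$ and $\{5,6\}$.

The following notions refer to a given family $\mathcal B$ of sets of tracks.

- A *seed* consists of a track and a *question* $u_I\in U$ for every block $I$.
- A *claim* for step $s$ consists of a set $B\in\mathcal B$ and an *answer* $a_I\in\Sigma$ for every block $I$ that contains $s$.
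- A *record of length $s$* is a seed followed by $s$ entries. The $r$th entry is either a claim for step $r$ or a blank. The track and the questions of a record are those of its seed.
- A *history of length $s$* is a sequence $(h_1,\dots,h_s)$. Here $h_r$ consists of a position $i_r\in\{1,\dots,q\}$ and an ordered list of $q-1$ records of length $r-1$, called the partners.

For a record $\rho$ of length $r-1$, we write $h_r[\rho]$ for the $q$-tuple obtained by inserting $\rho$ among the partners at position $i_r$.

A list of records is *separated on block $I$* if there is a vertex $v\in V$ with two properties:

1. the vertex $v$ is adjacent to the question $u_I$ of every record in the list;
2. no two records at different positions of the list have claims, at steps in $I$, that give the same value $\pi_{u_Iv}(a_I)$.

In the second condition each record uses its own question, and the two claims may belong to different steps of $I$.

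### 4.2 Frames and cells

We define a rooted tree, whose nodes are called *cells*, together with *frames* of phases $0,\dots,L$. A frame $F$ has a *base cell* for each track and a family $\mathcal B(F)$ of sets of tracks. Records and histories for $F$ refer to this family.

The root has $K$ children. They are the base cells of the only frame of phase 0, whose family is $\{\emptyset\}$.

Let $F$ be a frame of phase $\varphi<L$. There is a cell $(F,H,\rho)$ for every history $H$ and record $\rho$ of a common length $s\in\{0,\dots,L\}$. If $s=0$, its parent is the base cell of $F$ for the track of $\rho$. If $s>0$, its parent is obtained by deleting the last element of $H$ and the last entry of $\rho$.

A *successor* of $F$ is a tuple $F'=(F,H,\rho^1,\dots,\rho^K)$ such that $H$ and all records $\rho^\tau$ have length $L$, record $\rho^\tau$ has track $\tau$, and the list $\rho^1,\dots,\rho^K$ is separated on the block $\{1,\dots,L\}$. The successors are the frames of phase $\varphi+1$. The base cell of $F'$ for track $\tau$ is $(F,H,\rho^\tau)$, and
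$$\mathcal B(F')=\mathcal B(F)\ \cup\ \big\{B\cup\{\tau\}:\ 1\le\tau\le K,\ B\text{ occurs in a claim of }\rho^\tau\big\}.\tag{3}$$

**Property 3** *If $F$ has phase less than $L$, then $|\mathcal B(F)|\le2L^3$, and each set in $\mathcal B(F)$ contains at most $K/2$ tracks.*

**Proof.** Each application of (3) adds at most $KL=2L^2$ sets and increases the largest size by at most one. □

### 4.3 The time axis and the jobs

For a frame of phase less than $L$, the number of records of any given length is at most
$$R=K\,|U|^{2L}\big(1+2L^3|\Sigma|^{d+1}\big)^L .$$
By Lemma 1, $\log R=O(Ld(d+\log N))$.

A cell $(F,H,\rho)$ of phase $\varphi$ and length $s$ has depth $2+\varphi(L+1)+s$. The number of children of a cell is bounded according to its depth.

- The root has $K$ children.
- At each of the $L$ depths $1+\varphi(L+1)$ with $0\le\varphi<L$, a cell has at most $R^K$ children. Indeed, it is a base cell of at most $R^{K-1}$ frames, and there are at most $R$ seeds.
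- At each of the other $L^2$ depths above the last one, a cell has at most $qR^q$ children. Indeed, a child is determined by a position, $q-1$ partners, and one entry.

Let
$$T=K\,(R^K)^L\,(qR^q)^{L^2}.$$
The root receives the whole horizon. The interval of each cell is cut into as many equal parts as the bound for its depth, and different children receive different parts. Cells of equal depth then have intervals of equal length. Two distinct cells share a period if and only if one is an ancestor of the other.

Let $F$ have phase less than $L$, and let $s$ be a step. A tuple $(\rho_1,\dots,\rho_q)$ of records of length $s-1$ is *admissible* for $F$ if

**(A1)** for every $B\in\mathcal B(F)$, more than $d$ positions hold a record whose track is not in $B$;

**(A2)** the tuple is separated on every block of $\mathcal D(s)$.

There is one job $(F,H,\rho_1,\dots,\rho_q)$ for every such $F$ and $s$, every history $H$ of length $s-1$, and every admissible tuple. It has an option $(i,c)$ for every position $i$ and every claim $c$ for step $s$. This option is the interval of the cell
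$$(F,\ Hh,\ \rho_ic),\tag{4}$$
where $h$ consists of the position $i$ and the other $q-1$ records in their given order. All options of a job have the same depth, so the job has a well-defined processing time.

**Property 4** *Every cell is an option of at most one job. Furthermore,*
$$\log(nT)=O\big(L^3d^2(d+\log N)\big),$$
*and the instance can be constructed in time $2^{O(L^3d^2(d+\log N))}$.*

**Proof.** The cell (4) determines $F$, $H$, and the tuple $h[\rho_i]$, and hence the job. The number of parts of the horizon at least doubles with each depth, so there are at most $2T$ cells and $n\le2T$. Finally, $\log T=O(L^2q\log R)$, which gives the stated bound. The cells and frames can be enumerated directly, and separation is tested by trying every $v\in V$. □

## 5 The number of machines

### 5.1 Satisfiable formulas

Let $\lambda$ satisfy all edges. We *mark* certain cells, phase by phase. The root and its children are unmarked.

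For a frame $F$, let $B^*(F)$ be the set of tracks whose base cell is marked or has a marked ancestor. This set depends only on earlier phases. A claim in a record for $F$ is *true* if its set is $B^*(F)$ and each of its answers $a_I$ equals $\lambda(u_I)$, where $u_I$ is the question of that record. We mark $(F,H,\rho)$ if the last entry of $\rho$ is a true claim.

**Property 5** *If a list of records for $F$ is separated on $I$, then at most one position holds a record with a true claim at a step in $I$.*

**Proof.** Let $v$ be the vertex in the definition of separation. Every true claim at a step in $I$ gives the value $\pi_{u_Iv}(\lambda(u_I))=\lambda(v)$. □

**Property 6** *For every frame $F$, we have $B^*(F)\in\mathcal B(F)$.*

**Proof.** This holds in phase 0. Suppose that it holds for $F$, and let $F'=(F,H,\rho^1,\dots,\rho^K)$ be a successor. Then
$$B^*(F')=B^*(F)\cup\{\tau:\ \rho^\tau\text{ contains a true claim}\}.$$
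By Property 5 there is at most one such $\tau$. If there is none, then $B^*(F')=B^*(F)\in\mathcal B(F')$. If there is one, then $B^*(F)$ occurs in a claim of $\rho^\tau$, and $B^*(F')\in\mathcal B(F')$ by (3). □

**Lemma 3** *If the formula is satisfiable, then $m^*=1$.*

**Proof.** Consider a job $(F,H,\rho_1,\dots,\rho_q)$. By (A1) and Property 6, more than $d$ positions have a track outside $B^*(F)$. By (A2) and Property 5, at most $d$ positions hold a record with a true claim. Hence some $\rho_i$ has its track outside $B^*(F)$ and contains no true claim.

Give the job the option $(i,c)$, where $c$ is the true claim for $\rho_i$ at the current step. This claim is available by Property 6. The selected cell is marked, and none of its proper ancestors is marked.

Different jobs receive different cells by Property 4, and no selected cell is an ancestor of another. The selected intervals are therefore disjoint. □

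### 5.2 Unsatisfiable formulas

Suppose now that the formula is unsatisfiable, and fix any assignment. The *load* of a cell is the number of jobs assigned to it or to one of its ancestors. All these jobs have a common period. Fix a frame $F$ of phase less than $L$. We will find a successor whose base cells have a much larger total load.

For a history $H=(h_1,\dots,h_s)$ and a seed $z$, we define a record $\operatorname{run}(H,z)$ of length $s$. Start with $\rho=z$, and do the following for $r=1,\dots,s$:

- if the tuple $h_r[\rho]$ is admissible, and the job $(F,(h_1,\dots,h_{r-1}),h_r[\rho])$ is assigned an option of the form $(i_r,c)$, append $c$ to $\rho$;
- otherwise append a blank.

By (4), each appended claim corresponds to a job assigned to the cell just reached. This gives the next property.

**Property 7** *Let $\rho=\operatorname{run}(H,z)$. The load of $(F,H,\rho)$ is at least the load of the base cell of $F$ for the track of $z$, plus the number of claims in $\rho$.* □

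We choose a history and $K$ seeds by the following random experiment. For each block $I$, draw a uniform vertex $v_I\in V$, independently. Given these vertices, a *seed of type $s$* has independent coordinates, distributed as follows:

- its track is uniform;
- if $\max I\le s$, its question $u_I$ is a uniform neighbor of $v_I$;
- if $\max I>s$, its question $u_I$ is uniform in $U$.

All draws below are independent given the vertices $v_I$. Let $H_0$ be the empty history. For $s=1,\dots,L$, draw a uniform position $i_s$ and $q-1$ *partner seeds* $y$ of type $s-1$. Let $h_s$ consist of $i_s$ and the records $\operatorname{run}(H_{s-1},y)$, and let $H_s=H_{s-1}h_s$.

Finally, draw *main seeds* $z^1,\dots,z^K$ of type $L$, except that the track of $z^\tau$ is fixed to be $\tau$. Let $\rho^\tau=\operatorname{run}(H_L,z^\tau)$.

Thus the partners carry no information about $v_I$ until block $I$ is over. The next property uses this.

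**Property 8** *Let $I$ be a block, and let $b=\max I$. Take two different draws $z,z'$ from among the main seeds and the partner seeds of steps after $b$. Let $u,u'$ be their questions for $I$. The probability that $\operatorname{run}(H_b,z)$ and $\operatorname{run}(H_b,z')$ have claims at steps in $I$ whose answers satisfy $\pi_{uv_I}(a_I)=\pi_{u'v_I}(a'_I)$ is at most $L^2\delta$.*

**Proof.** The history $H_b$ is determined by the positions and partner seeds of steps $1,\dots,b$. These seeds have type at most $b-1$, so they are drawn without reference to $v_I$. The coordinates of $z,z'$ other than $u,u'$ are also drawn without reference to $v_I$.

Condition on all these data. The vertex $v_I$ is still uniform, and $u,u'$ are still independent uniform neighbors of it. The first run is now a function of $u$ alone, and the second is a function of $u'$ alone.

Fix steps $r,r'\in I$. Let $f(u)$ be the answer for $I$ in the $r$th entry of the first run, or a fixed symbol if that entry is blank. Define $f'(u')$ in the same way from the $r'$th entry of the second run. By Lemma 2, the two projected values agree with probability at most $\delta$. There are at most $L^2$ pairs $r,r'$. □

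**Property 9** *The expected total number of claims in $\rho^1,\dots,\rho^K$ is at least $KL/(2q)$.*

**Proof.** Choose one of the $K$ main seeds uniformly and independently, and call it $z$. It is a seed of type $L$. Fix a step $s$, and consider the tuple
$$X=h_s[\operatorname{run}(H_{s-1},z)].$$
It suffices to show that the run of $z$ receives a claim at step $s$ with probability at least $1/(2q)$.

*The tuple $X$ is independent of $i_s$.* Condition on the vertices $v_I$ with $\max I<s$, and on the positions and partner seeds of steps before $s$. This fixes $H_{s-1}$. The vertices $v_I$ with $\max I\ge s$ are independent of these data and of all draws at step $s$. By biregularity, a uniform neighbor of a uniform vertex of $V$ is uniform in $U$. Hence, under this conditioning, $z$ has the distribution of a seed of type $s-1$. It is also independent of $i_s$ and of the partner seeds of step $s$.

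The $q$ records of $X$ are obtained from these $q$ seeds by the same map $\operatorname{run}(H_{s-1},\cdot)$. So, for each value of $i_s$, they are independent and have the same distribution. The conditional distribution of $X$ therefore does not depend on $i_s$. Since $i_s$ is independent of the data on which we conditioned, $X$ is independent of $i_s$. This remains true jointly with $H_{s-1}$.

If $X$ is admissible, then $H_{s-1}$ and $X$ determine a job, and the assignment selects a position for it. By the independence just shown, this position equals $i_s$ with probability $1/q$. Thus
$$\Pr[\text{the run of }z\text{ receives a claim at step }s]=\frac1q\Pr[X\text{ is admissible}].\tag{5}$$

*The tuple $X$ is admissible with probability at least $\frac12$.* Its tracks are independent and uniform. For $B\in\mathcal B(F)$, let $Y$ be the number of positions with a track outside $B$. By Property 3 and Markov's inequality,
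$$\Pr[Y\le d]\le2^d\,\mathbb E\big[2^{-Y}\big]\le2^d(3/4)^{21d}\le2^{-6d}.$$
Hence (A1) fails with probability at most $2L^3\cdot2^{-6d}\le\frac14$.

For $I\in\mathcal D(s)$ we have $\max I<s$, so all questions for $I$ in $X$ are neighbors of $v_I$. Apply Property 8 to each such block and each pair among the $q$ seeds. It follows that (A2) fails with probability at most $d\binom q2L^2\delta\le\frac14$. Together with (5), this proves the property. □

**Lemma 4** *If the formula is unsatisfiable, then $m^*\ge L^2/(84d)$.*

**Proof.** Let $Z\le KL$ be the total number of claims in $\rho^1,\dots,\rho^K$. Let $G$ be the event that these records are separated on $\{1,\dots,L\}$. By Property 8, the event $G$ fails with probability at most $\binom K2L^2\delta\le1/(4q)$. By Property 9,
$$\mathbb E[Z\,\mathbf 1_G]\ \ge\ \frac{KL}{2q}-\frac{KL}{4q}\ =\ \frac{KL}{4q}.$$
Hence there is an outcome in which $G$ holds and $Z\ge KL/(4q)$. In this outcome $(F,H_L,\rho^1,\dots,\rho^K)$ is a successor of $F$. By Property 7, the total load of its base cells exceeds that of $F$ by at least $KL/(4q)$.

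Apply this $L$ times, starting from the frame of phase 0. We reach a frame whose $K$ base cells have total load at least $KL^2/(4q)$. One of them has load at least $L^2/(4q)=L^2/(84d)$. The assignment was arbitrary, so the lemma follows. □

Property 4 and Lemmas 3 and 4 together give the following theorem.

**Theorem 2** *Given a 3-CNF formula with $N\ge2$ clauses and $L=2^d$ with $d\ge1$, one can construct a scheduling instance deterministically in time $2^{O(L^3d^2(d+\log N))}$. It satisfies $\log(nT)=O(L^3d^2(d+\log N))$. If the formula is satisfiable, then $m^*=1$. Otherwise $m^*\ge L^2/(84d)$.* □

## 6 Consequences for algorithms and relaxations

The Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [Impagliazzo, Paturi, and Zane 2001]. We use it only in part (b) below.

**Theorem 3**

(a) *Let $0<\varepsilon<\frac23$. Unless every problem in $\mathcal{NP}$ has a quasi-polynomial-time algorithm, no quasi-polynomial-time algorithm distinguishes instances with $m^*=1$ from instances with*
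$$m^*>(\log nT)^{2/3-\varepsilon}.$$

(b) *There is a constant $\gamma>0$ such that, under the Exponential Time Hypothesis, no algorithm with running time polynomial in $nT$ distinguishes instances with $m^*=1$ from instances with*
$$m^*>\max\left\{1,\ \gamma\,\frac{(\log nT)^{2/3}}{(\log\log nT)^3}\right\}.$$

**Proof.** (a) In Theorem 2, take for $L$ the least power of two that is at least $(\log N)^{1/\varepsilon}$. The construction takes time quasi-polynomial in $N$, and $\log(nT)=O(L^{3+\varepsilon}d^2)$. Since $(3+\varepsilon)(\frac23-\varepsilon)<2$, we have $L^2/(84d)>(\log nT)^{2/3-\varepsilon}$ for large $N$. An algorithm as in the statement would therefore decide satisfiability in quasi-polynomial time.

(b) Take for $L$ the least power of two that is at least $N^{1/4}$. Then $M=\log(nT)$ satisfies $L\le M=O(L^3d^3)=o(N)$. Hence
$$L^2/d=\Omega(M^{2/3}/d^3)=\Omega\big(M^{2/3}/(\log M)^3\big).$$
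For small enough $\gamma$, an algorithm as in the statement would decide satisfiability in time $2^{o(N)}$. □

In the three corollaries below, $0<\varepsilon<\frac23$, and we assume that some problem in $\mathcal{NP}$ has no quasi-polynomial-time algorithm. The first is immediate, since $n\le nT$.

**Corollary 1** *No quasi-polynomial-time algorithm approximates discrete machine minimization within $(\log n)^{2/3-\varepsilon}$, even if all intervals of a job have the same length and time is encoded in unary.* □

An *efficient relaxation* associates with each instance a set that contains $P_S$ and whose emptiness can be decided in quasi-polynomial time. By the ellipsoid method [Grötschel, Lovász, and Schrijver 1988], this covers the linear relaxation of (1) and (2) together with any class of valid inequalities that has polynomial encoding length and a polynomial-time separation algorithm.

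**Corollary 2** *Every efficient relaxation is nonempty on infinitely many instances with $m^*>(\log nT)^{2/3-\varepsilon}$.*

**Proof.** Otherwise testing emptiness would distinguish the two cases of Theorem 3(a) on all but finitely many instances. □

The restrictions on start periods can also be moved into the objective function $\sum c_{jt}x_{jt}$.

**Corollary 3** *Consider instances in which all start periods are allowed, $T\ge\sum_jp_j$, $c_{jt}\in\{0,1\}$, and some one-machine schedule has cost zero. No quasi-polynomial-time algorithm always finds a schedule of cost zero on at most $(\log nT)^{2/3-\varepsilon}$ machines.*

**Proof.** Take the instances of Theorem 3(a) for $\varepsilon/2$. Extend the horizon from $T$ to $nT$, which at most doubles $\log(nT)$. Give cost 0 to the original options and cost 1 to all other starts. Running such an algorithm within its time bound and checking its output distinguishes the two cases for all large instances. □

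## 7 Related research and conclusions

Chuzhoy, Guha, Khanna, and Naor [2004] studied machine minimization when each job has one window between a release date and a deadline. They used nested intervals to show that the plain relaxation has a gap of order $\log n/\log\log n$. Section 3 spreads such a nesting over $2k$ tracks, so that cuts with right-hand side at most $k$ do not detect it.

The same authors strengthened the relaxation and obtained an $O(\sqrt{\log n})$-approximation for windows. A recent preprint [arXiv:2612.14259] lowers this further. Under the assumption of Theorem 3(a), no guarantee of this order extends to arbitrary sets of start periods.

The closest earlier work is that of Chuzhoy and Naor [2006]. The plan of nesting intervals in layers that are governed by a two-prover system comes from their paper. Questioning many provers about neighbors of one hidden vertex, so that their answers are pairwise inconsistent, goes back to the work on set cover; see Feige [1998]. What we add are the discarded, identically distributed partners, the block structure that hides each vertex for as long as needed, and the list (3) of occupied sets.

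Lower bounds with exponent $1-\varepsilon$ in the logarithm are known for congestion minimization in general directed graphs [Andrews and Zhang 2008] and for vector scheduling [Sandeep 2021]. In those problems one choice may use many unrelated resources, whereas here it uses a single interval of time.

We conclude that, in the general time-indexed model, cuts with bounded right-hand side improve the worst-case number of machines by at most a constant factor. Under a standard complexity assumption, no efficient class of cuts brings this number down to $(\log nT)^{2/3-\varepsilon}$. We have not determined the exact exponent, which under that assumption lies between $\frac23$ and 1.
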